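# Sequential Sampling with Approximate Solves over a Finite Feasible Set: A Strong Law Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Keller and Bayraksan (2010) on sequential sampling for stochastic integer programs. The feasible set is finite, the costs are integrable, and the two absolute tolerances $\epsilon>\epsilon'>0$ of the procedure are fixed. We show that the procedure stops with probability one, and that its confidence interval on the optimality gap has coverage tending to one as the relative tolerances approach each other. The only limit theorem used is the strong law of large numbers. The coverage result holds for the original interval when the optimal value is nonnegative or the assessment problems are solved exactly. A one-job example shows that the original statement is false without some such condition, and we give a corrected interval that is asymptotically valid for costs of either sign.

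**Keywords:** stochastic integer programming, sequential sampling, stopping rules, strong law of large numbers

## 1 Introduction

We study a sampling procedure for minimizing an expected cost over a finite set. Keller and Bayraksan (2010) introduced it to schedule jobs that share resources when there are too many scenarios to enumerate. Each iteration produces a candidate solution from one sample and estimates its optimality gap from another, solving both sampling problems only approximately. Once the estimate is small, the procedure returns the candidate with a confidence interval on its gap. Their Theorem 1 asserts that the procedure stops with probability one (w.p.1) and that the interval has asymptotic coverage at least $1-\alpha$.

The procedure adapts that of Bayraksan and Morton (2011), which builds on the stopping rules of Morton (1998). The coverage proof is adapted from the same work. Keller and Bayraksan bound the probability of failure by an infinite sum with one term per iteration, and then refer to the proof of Theorem 3 in the 2008 report version of Bayraksan and Morton (2011). That argument needs moment generating functions, a central limit theorem and an asymptotic lower bound on the variance estimator. Park et al. (2021) extend the approach to antithetic and Latin hypercube sampling, again through central limit theorems.

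Our proof needs neither the sum nor these three ingredients. The stopping test has an absolute tolerance $\epsilon'$, while the reported interval has a larger one, $\epsilon$. The margin $\epsilon-\epsilon'$ stays fixed in the limit of the theorem, and the smallest permitted sample size tends to infinity. By the strong law, the sampling error is then below the margin at all iterations at once, with probability tending to one. On that event the interval is correct wherever the procedure stops. This raises the limiting coverage from at least $1-\alpha$ to one and removes the assumption of bounded support. It also exposes a sign condition that the original proof uses but the original statement omits.

The tools are classical. Comparing sampled and true optimal values through the uniform sampling error is the consistency argument of Kleywegt et al. (2001), and our proof of finite stopping is a pathwise form of the one in Keller and Bayraksan (2010). Carrying almost sure convergence over to a diverging random sample size is standard in sequential analysis (Chow and Robbins, 1965; Glynn and Whitt, 1992). Limiting coverage equal to one has also been obtained for fixed-width rules, in which the tolerance itself shrinks, for special classes of stochastic programs (Bayraksan and Pierre-Louis, 2012; Pasupathy and Song, 2021). Our contribution is the observation that the strong law alone also gives the coverage part of this theorem. We are not aware of an earlier proof along these lines.

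Section 2 sets up the problem. Section 3 describes the procedure, proves the theorem and examines its hypotheses. Section 4 collects our conclusions.

## 2 Problem Formulation

Let $X$ be a nonempty finite set and $\omega$ a random scenario. Let $f(x,\omega)$ be a real-valued cost with $E|f(x,\omega)|<\infty$ for each $x\in X$. The expected cost, optimal value and optimality gap are

$$
F(x)=E[f(x,\omega)],\qquad z^*=\min_{x\in X}F(x),\qquad \mu(x)=F(x)-z^*.
$$

The procedure draws on two streams $\omega_i^1,\omega_i^2,\ldots$, $i=1,2$, each independent and identically distributed (i.i.d.) as $\omega$. Stream 1 generates candidates and stream 2 assesses them. The first $n$ observations of stream $i$ define the *sampling problem*

$$
z^*_{i,n}=\min_{x\in X}\bar f_{i,n}(x),\qquad\text{where}\quad \bar f_{i,n}(x)=\frac1n\sum_{j=1}^n f(x,\omega_i^j).
$$

A point $x\in X$ is *$\delta$-optimal* for this problem if

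$$
\bar f_{i,n}(x)-z^*_{i,n}\le\delta\,|z^*_{i,n}|. \tag{1}
$$

A solver may return any such point, provided its choice is measurable.

We use one outside result, the strong law of large numbers (see, e.g., Durrett, 2019, Section 2.4): *if $Y_1,Y_2,\ldots$ are i.i.d. and $E|Y_1|<\infty$, then $n^{-1}\sum_{j=1}^nY_j\to E[Y_1]$ w.p.1.*

## 3 Sampling-Based Solution Methodology

### 3.1 Sequential Sampling

**Outline of the Procedure:** The inputs are tolerances $h>h'>0$ and $\epsilon>\epsilon'>0$, constants $p>0$ and $0<\alpha<1$, and solver accuracies $\delta_1^l,\delta_2\in[0,1)$ with $\delta_1^l\downarrow0$ as $l\to\infty$. Iteration $l\ge1$ uses integer sample sizes $m_l\ge1$ and $n_l\ge2$, where $m_l\to\infty$ and

$$
n_l\ge\frac{c_p+2p\ln^2 l}{(h-h')^2},\qquad c_p=\max\left\{2\ln\frac{\sum_{j\ge1}j^{-p\ln j}}{\sqrt{2\pi}\,\alpha},\ 1\right\}. \tag{2}
$$

We need only two consequences of (2): $n_l\to\infty$, and $n_l\ge(h-h')^{-2}$ for every $l$. Iteration $l$ has three steps.

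*Step 1.* Find a $\delta_1^l$-optimal point $\hat x_l$ for $\bar f_{1,m_l}$. This is the candidate, and its gap is $\mu_l=\mu(\hat x_l)$.

*Step 2.* Find a $\delta_2$-optimal point $y_l$ for $\bar f_{2,n_l}$, with value $\bar z_l=\bar f_{2,n_l}(y_l)$. Estimate the gap by

$$
G_l=\bar f_{2,n_l}(\hat x_l)-\bar z_l,
$$

and let $s_l\ge0$ be the sample standard deviation of the differences $f(\hat x_l,\omega_2^j)-f(y_l,\omega_2^j)$, $j=1,\ldots,n_l$.

*Step 3.* Stop if $G_l\le h's_l+\epsilon'$.

We regard these quantities as defined for all $l$, and let

$$
L=\inf\{l\ge1: G_l\le h's_l+\epsilon'\}. \tag{3}
$$

The output is $\hat x_L$, with the following confidence interval on $\mu_L$:

$$
[\,0,\ hs_L+\epsilon+\delta_2\bar z_L\,]. \tag{4}
$$

The term $\delta_2\bar z_L$ is meant to account for the solver's error in Step 2. We denote that error by

$$
\eta_l=\bar z_l-z^*_{2,n_l},\qquad\text{so that}\quad 0\le\eta_l\le\delta_2|z^*_{2,n_l}|. \tag{5}
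$$

**Theoretical Properties:** Parts (i) and (iii) below give the two conclusions of Theorem 1 of Keller and Bayraksan (2010). Part (ii) is the form of the coverage statement that holds for costs of either sign.

**Theorem 1.** *Suppose $0<|X|<\infty$ and $E|f(x,\omega)|<\infty$ for all $x\in X$. Fix $h'>0$, $\epsilon>\epsilon'>0$, $p>0$, $0<\alpha<1$ and $0\le\delta_2<1$. For each $h>h'$, run the procedure above with $\delta_1^l\downarrow0$, $m_l\to\infty$ and $n_l$ satisfying (2). Then*

*(i) $P(L<\infty)=1$ for every $h>h'$;*

*(ii) $\lim_{h\downarrow h'}P(\mu_L\le hs_L+\epsilon+\eta_L)=1$;*

*(iii) if $z^*\ge0$ or $\delta_2=0$, then $\lim_{h\downarrow h'}P(\mu_L\le hs_L+\epsilon+\delta_2\bar z_L)=1$.*

*Proof.* Let $e_N$ be the largest sampling error from sample size $N$ onward,

$$
e_N=\sup_{n\ge N}\ \max_{i\in\{1,2\},\,x\in X}\ |\bar f_{i,n}(x)-F(x)|.
$$

It does not depend on $h$. The strong law, applied to these $2|X|$ averages, gives $e_N\to0$ w.p.1. Two functions within $e_N$ of each other have minima within $e_N$ of each other. Hence, for all $n\ge N$, $i\in\{1,2\}$ and $x\in X$,

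$$
|z^*_{i,n}-z^*|\le e_N\qquad\text{and}\qquad |\bar f_{i,n}(x)-z^*_{i,n}-\mu(x)|\le2e_N. \tag{6}
$$

Since $G_l+\eta_l=\bar f_{2,n_l}(\hat x_l)-z^*_{2,n_l}$, it follows that

$$
|G_l+\eta_l-\mu_l|\le2e_N\qquad\text{whenever } n_l\ge N. \tag{7}
$$

(i) By (7) and $\eta_l\ge0$, and then by (1) and (6) for stream 1,

$$
G_l\le\mu_l+2e_{n_l}\le\delta_1^l\big(|z^*|+e_{m_l}\big)+2e_{m_l}+2e_{n_l}.
$$

The right side tends to zero w.p.1. So $G_l\le\epsilon'$ for some $l$, and $L<\infty$.

(ii) Take $N=\lceil(h-h')^{-2}\rceil$, so that $n_L\ge N$ by (2). From (7), (3) and $h's_L\le hs_L$, we have w.p.1

$$
\mu_L\le G_L+\eta_L+2e_N\le hs_L+\epsilon'+\eta_L+2e_N. \tag{8}
$$

As $h\downarrow h'$, we have $N\to\infty$ and therefore $P(2e_N\le\epsilon-\epsilon')\to1$. This proves (ii).

(iii) The hypothesis gives $\delta_2|z^*|=\delta_2z^*$. By (6), $z^*\le z^*_{2,n_L}+e_N\le\bar z_L+e_N$. So (5) and (6) yield

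$$
\eta_L\le\delta_2(|z^*|+e_N)=\delta_2(z^*+e_N)\le\delta_2\bar z_L+2e_N.
$$

Substitute this into (8) and use $P(4e_N\le\epsilon-\epsilon')\to1$. $\square$

The proof uses nothing about $s_l$ except that it is nonnegative, and inequality (7) holds for every possible candidate. This is why neither the variance estimator nor the dependence of $\hat x_L$ and $L$ on the samples needs any analysis.

### 3.2 Further Analysis

We now compare the hypotheses of Theorem 1 with the original ones and discuss what the limit says at a fixed $h$.

**Sign of the Objective:** Keller and Bayraksan (2010) state the coverage of (4) with no condition on the sign of $z^*$. In that generality the statement is false. Take a single feasible point and $f\equiv-1$. In their scheduling model, this is one job in one period, using no resources and earning a net present value of one. Then $G_1=s_1=0$, so $L=1$, $\mu_L=0$ and $\bar z_L=-1$. The upper endpoint of (4) is $\epsilon-\delta_2$. If $\delta_2>\epsilon$, the coverage is zero for every $h$.

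The step of their proof that fails here is the inequality used to justify their display (24), which in this example reads $-\delta_2\ge0$. Their tardiness and completion time objectives are nonnegative and fall under part (iii). For objectives of either sign, we can replace $\eta_L$ in part (ii) by any upper bound on it, such as the difference between the solver's upper and lower bounds. The next bound uses only $\bar z_L$.

**Corollary 1.** *Under the assumptions of Theorem 1, with no restriction on the sign of $z^*$, let*

$$
w_L=\delta_2\max\left\{\bar z_L,\ \frac{-\bar z_L}{1-\delta_2}\right\}.
$$

*Then $\lim_{h\downarrow h'}P(\mu_L\le hs_L+\epsilon+w_L)=1$.*

*Proof.* Write $z=z^*_{2,n_L}$. If $z\ge0$, then $|z|\le\bar z_L$. If $z<0$, then (5) gives $\bar z_L\le-(1-\delta_2)|z|$. In both cases $\eta_L\le\delta_2|z|\le w_L$, and part (ii) applies. $\square$

The corrected interval $[0,\,hs_L+\epsilon+w_L]$ coincides with (4) on every run with $\bar z_L\ge0$.

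**Moment Conditions:** For finite $X$, our integrability assumption is equivalent to the original condition $E\sup_{x\in X}|f(x,\omega)|<\infty$. The original theorem also requires $\omega$ to have bounded support, in order to supply moment generating functions and a central limit theorem. For a general $f$, bounded support does not supply them. For example, if $\omega$ is uniform on $(0,1]$, a cost difference equal to $\omega^{-1/2}-2$ is integrable but has infinite variance. Theorem 1 covers such costs.

**Behavior at a Fixed $h$:** Like the original result, Theorem 1 is asymptotic, and our proof relies on the hypothesis that $\epsilon-\epsilon'$ is positive and fixed. When this margin is $10^{-7}$, as in the experiments of Keller and Bayraksan (2010), the event $\{4e_N\le\epsilon-\epsilon'\}$ may be likely only for enormous $N$. We therefore make no claim about coverage at practical sample sizes, where the normal approximation behind $c_p$ may still be a useful guide.

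In fact, the hypotheses allow no positive coverage guarantee at a fixed $h$. Fix all inputs and sample sizes. Let $X=\{0,1\}$, let $\omega$ be Bernoulli with mean $q>0$, and set

$$
f(0,\omega)=1,\qquad f(1,\omega)=(2+\epsilon)\,\omega/q.
$$

Then $z^*=1$ and $\mu(1)=1+\epsilon$. With probability at least $1-q(m_1+n_1)$, every observation in the first iteration is zero. In that case both sampling problems have optimal value zero, and (1) forces $\hat x_1=y_1=1$. The procedure stops at once and reports $[0,\epsilon]$, which misses the gap. The coverage is thus at most $q(m_1+n_1)$, and $q$ can be arbitrarily small.

## 4 Conclusions

For a finite feasible set, integrable costs and fixed $\epsilon>\epsilon'>0$, both guarantees of the procedure follow from the strong law through inequality (7). Read in one direction, (7) bounds the estimate by the true gap and gives finite stopping. Read in the other, it bounds the true gap by the estimate plus the solver's error and gives coverage. Under these assumptions, the argument also shows the following.

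- The limiting coverage is one, whatever the value of $\alpha$. This holds for interval (4) when $z^*\ge0$ or $\delta_2=0$, and for the interval of Corollary 1 in all cases.
- The particular form of (2) plays no part in the limit. It suffices that $n_l\to\infty$ for each $h$ and that $\min_l n_l\to\infty$ as $h\downarrow h'$.
- Objectives that can be negative, such as the negative of net present value, call for a correction to the solver error term in (4).
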